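# All PAIN no Count: Unmarked Paths of Unbounded Length Cannot Count All Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

PATH-WL is the color refinement algorithm behind the path-based graph neural network PAIN. Graziani et al. proved that it counts cycles once the neighbors of the starting node are marked along each path. We show that these marks cannot be traded for longer paths or more iterations. For every sufficiently large $k$ divisible by four, we construct two connected bipartite graphs with different numbers of $k$-cycles that unmarked PATH-WL does not distinguish, even if every iteration reads all paths of all lengths. The proof confines any difference between the graphs to their longest paths and cycles. It then uses an identity for Euler circuits to cancel the difference for paths but not for cycles. The threshold on $k$ is very large, and the graphs have order exponential in $k$.

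## 1 Introduction

We study whether *paths* alone allow a graph neural network (GNN) to count cycles. Graziani et al. [5] introduced PATH-WL, which recolors each node by the multiset of colored paths starting there, and the corresponding network PAIN. To count cycles, they added the *marking neighbors strategy* (MNS), which records which nodes of a path are adjacent to its first node. Related models use similar information, through distances from the first node [6, 9] or through paths that join two of its neighbors [13]. These results leave open whether the extra information is needed. There is reason to think that it is not: a path cannot return to its first node, so every cycle shows up as a missing extension of some path.

Existing lower bounds do not settle the question. The subgraphs counted by each fixed level of the Weisfeiler-Leman hierarchy are known [11], but no fixed level counts all paths, so none bounds PATH-WL at unbounded length. The closest constructions come from the literature on *path layer matrices*. It provides non-isomorphic trees [15], regular graphs [4] and 3-connected graphs [8] whose nodes can be matched so as to preserve the number of paths of every length. That condition corresponds to one iteration of PATH-WL. We need a pair that survives every iteration and also differs in a cycle count. To our knowledge, no such pair was known.

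**Main contributions.** For every sufficiently large $k$ divisible by four, we prove that unmarked PATH-WL cannot count $k$-cycles. A single pair of graphs works for all path lengths and all iterations (Section 3). Hence the cycle-counting theorem [5, Theorem 4.5] becomes false without MNS, however long the paths are. The graphs use parity gadgets in the style of Cai, Fürer and Immerman [1] (Section 4). The usual argument, that the test cannot reach the whole parity obstruction, does not apply, because the longest paths do reach it. We compute their contribution exactly and make it cancel (Section 5).

## 2 Preliminaries

**Graph theory.** Graphs are finite, simple and undirected, with uniform node features. A **path** of length $l$ is a sequence $(v_0,\dots,v_l)$ of distinct nodes in which consecutive nodes are adjacent. We write $\mathrm{path}_l(v)$ for the number of such paths with $v_0=v$. We write $\mathrm{cyc}_k(G)$ for the number of subgraphs of $G$ that are cycles on $k$ nodes.

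**Path-based color refinement.** We use the algorithm of [5] and also allow unbounded length.

**Definition 2.1** (PATH-WL). *Let $l\in\mathbb N\cup\{\infty\}$. All nodes start with the same color $\mathbf c^{(0)}$. The color $\mathbf c^{(i)}_v$ injectively encodes the multiset of sequences*
$$\big(\mathbf c^{(i-1)}_{v_0},\dots,\mathbf c^{(i-1)}_{v_j}\big)$$
*over all paths with $v_0=v$ and $0\le j\le l$. We write $G\equiv_l G'$ if the two graphs have the same multiset of colors at every iteration. The algorithm **counts $k$-cycles** if $G\equiv_l G'$ implies $\mathrm{cyc}_k(G)=\mathrm{cyc}_k(G')$.*

With MNS, each entry of a sequence also records whether its node is adjacent to $v_0$. Exactly $2k\,\mathrm{cyc}_k(G)$ paths of length $k-1$ end at a marked node, so MNS counts $k$-cycles whenever $l\ge k-1$. From now on, PATH-WL and PAIN are unmarked. By induction on the layers, PAIN embeddings are functions of PATH-WL colors, so our lower bound applies to the network for every choice of parameters.

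**Euler circuits.** For a connected graph $F$ with even degrees, $\mathrm{eu}(F)$ is the number of Euler circuits up to rotation and reversal. A node of degree $2d$ is then the starting point of exactly $2d\,\mathrm{eu}(F)$ directed closed Euler trails.

## 3 When paths see cycles and when they do not

### 3.1 What one more step reveals

We first make the idea of a missing extension precise. Call a coloring *stable* if nodes of the same color have the same multiset of colored paths of length at most $l$.

**Proposition 3.1.** *Let $l\ge k\ge3$ and fix a stable coloring. Let $\mathbf w=(w_0,\dots,w_{k-1})$ be a sequence of colors in which $w_0$ occurs once. The number of paths from $v$ that have colors $\mathbf w$ and end at a neighbor of $v$ depends only on the color of $v$.*

*Proof.* All nodes of color $w_{k-1}$ have the same number $\delta$ of neighbors of color $w_0$. A path with colors $\mathbf w$ has $\delta-1$ extensions with colors $(\mathbf w,w_0)$ if it ends at a neighbor of $v$, and $\delta$ otherwise. The required number is therefore $\delta$ times the count for $\mathbf w$, minus the count for $(\mathbf w,w_0)$. $\square$

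A cycle can thus escape PATH-WL only if every color on it repeats. Our examples have at most two colors.

### 3.2 The limits of unmarked paths

The following theorem is our main result.

**Theorem 3.2.** *There is an $r_0$ such that for every $r\ge r_0$ there are connected bipartite graphs $G$ and $G'$, with parts $(U,X)$ and $(U',X')$, satisfying:*

1. *$|U|=|U'|=2r$ and $|X|=|X'|\le r2^r$;*
2. *for every $j$, the function $\mathrm{path}_j$ is constant on $U\cup U'$ and constant on $X\cup X'$;*
3. *$\mathrm{cyc}_{4r}(G)\ne\mathrm{cyc}_{4r}(G')$.*

We prove it in Section 5, after drawing two consequences.

**Corollary 3.3** (Cycles). *For every $r\ge r_0$ and every $l\in\mathbb N\cup\{\infty\}$, these graphs satisfy $G\equiv_lG'$. Hence PATH-WL does not count $4r$-cycles at any path length.*

*Proof.* We show by induction that the colors are constant on $U\cup U'$ and on $X\cup X'$. This holds initially. Paths alternate between the parts, so the color sequence of a path depends only on its length and its starting part. By (2), the next colors are again constant on both sets. By (1), the multisets of colors agree. $\square$

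Many GNNs are characterized by the graphs from which they count homomorphisms [3, 16]. For large $l$, PATH-WL has no such characterization. The proof uses the product argument of [2, 14].

**Corollary 3.4** (Homomorphisms). *Let $l\ge4r_0$. There is no class $\mathcal F$ of graphs such that $H\equiv_lH'$ holds exactly when $\hom(F,H)=\hom(F,H')$ for all $F\in\mathcal F$.*

*Proof.* We use two standard facts [2, 7]. The number of copies of a graph $P$ is a linear combination, with all coefficients nonzero, of the functions $\hom(F,\cdot)$ over the loop-free quotients $F$ of $P$. These functions are linearly independent for pairwise non-isomorphic $F$.

Suppose that $\mathcal F$ exists, and take $G,G'$ for $r=r_0$. Homomorphism counts multiply over categorical products, so $G\times Z\equiv_lG'\times Z$ for every graph $Z$. Counting paths of length $4r$ gives
$$\sum_F a_F\big(\hom(F,G)-\hom(F,G')\big)\hom(F,Z)=0\qquad\text{for all }Z,$$
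where $F$ runs over the quotients of that path and $a_F\neq0$. Hence each difference vanishes. Every quotient of the $4r$-cycle is a quotient of this path, so $\mathrm{cyc}_{4r}(G)=\mathrm{cyc}_{4r}(G')$, a contradiction. $\square$

## 4 The construction: frames, packets and gadgets

The part $U$ will contain two nodes for each of $r$ Boolean variables. A path therefore has at most four edges at each variable. We use systems of parity equations in which each variable occurs exactly four times, so that only a longest path can traverse a whole system.

**Frames.** Fix a set $B=M\sqcup A_1\sqcup A_2$ of 21 **blocks**, where
$$M=\{y_1,y_1',y_2,y_2',z_0,\dots,z_8\},\qquad |A_1|=|A_2|=4,$$
and put $W_i=A_i\cup\{y_i,y_i'\}$. A **type** is a four-element subset of $M$, of $W_1$ or of $W_2$. There are $715+15+15=745$ types. Each block belongs to at least 10 and at most 230 of them.

**Definition 4.1** (Frame). *A frame is a surjective map $\lambda$ from $\mathbb Z_r$ to the types such that each block $b$ lies in $\lambda(p)$ for an even number $2d_b$ of elements $p$. Its graph $F_\lambda$ has node set $\mathbb Z_r\sqcup B$ and an edge $pb$ whenever $b\in\lambda(p)$. We set*
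$$\mu(\lambda)=\mathrm{eu}(F_\lambda)\prod_{b\in B}(d_b-1)!,\qquad \sigma(\lambda)=\sum_{b\in B}d_b^2 .$$

The graph $F_\lambda$ is connected and has even degrees, so $\mu(\lambda)>0$. Also $\sum_bd_b=2r$. Rearranging the values of $\lambda$ changes neither $\mu$ nor $\sigma$.

A frame will contribute in proportion to $\mu$ to the cycle count, and in proportion to $\mu\sigma$ to the path count. We therefore need the following relation.

**Lemma 4.2** (Balance). *For all sufficiently large $r$ there are frames $\lambda,\lambda'$, each taking every type at least $10^{-7}r$ times, such that*
$$\mu(\lambda)\sigma(\lambda)=2\mu(\lambda')\sigma(\lambda')\qquad\text{and}\qquad\mu(\lambda)\ne2\mu(\lambda').$$

*Proof sketch.* Flipping $F_\lambda$ at the two-node cuts $\{y_i,y_i'\}$ changes $\mathrm{eu}$ by an explicit factor. This turns the relation into a Diophantine equation in the degrees, which we solve using Pell's equation and sums of four squares. Appendix A.2 contains the full proof. $\square$

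**Packets and gadgets.** Let $\lambda_1$ be a rearrangement of $\lambda$, and let $\lambda_2,\lambda_3$ be rearrangements of $\lambda'$. We call the elements of $\mathbb Z_r$ **variables**. A **packet** is a pair $\pi=(i,j)\in\{1,2,3\}\times\mathbb Z_r$. It stands for a shifted frame, in which variable $p$ has type $\tau_\pi(p)=\lambda_i(p-j)$.

**Lemma 4.3** (Genericity). *Let $K=20000$. For all sufficiently large $r$, the rearrangements can be chosen with the following property. For any set of at most $K$ packets and any prescribed type for each of them, some variable has all the prescribed types.*

*Proof.* Put $\varepsilon=10^{-7}$. Fill the cells $(i,p)$ independently, giving each type probability $\varepsilon/2$ and otherwise leaving the cell blank. With probability tending to one, no type occurs more than $\varepsilon r$ times in any of the three rows. The blanks can then be filled to obtain the required rearrangements.

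It suffices to treat sets of exactly $K$ packets. Fix such a set and its prescribed types. A given variable succeeds if $K$ distinct cells receive specified types, which has probability $(\varepsilon/2)^K$. We can greedily select at least $r/K^2$ variables whose sets of cells are pairwise disjoint. The probability that all of them fail is exponentially small in $r$. A union bound over at most $(3r\cdot745)^K$ choices finishes the proof. $\square$

Fix such rearrangements, and number the blocks $1,\dots,21$. An **equation** is a pair $(\pi,b)$ of a packet and a block. Its **support** is
$$E(\pi,b)=\{p: b\in\tau_\pi(p)\}.$$
For $t\in\mathbb Z_r$, **gadget** $t$ consists of the 63 equations $((i,t+b),b)$ with $i\in\{1,2,3\}$ and $b\in B$. Every equation lies in exactly one gadget, and a gadget contains at most one equation from each packet.

Let $S_t$ be the union of the supports in gadget $t$. Let $L_t$ be their span over $\mathbb F_2$, where sets are added by symmetric difference.

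**Lemma 4.4.** *The 63 supports in gadget $t$ are linearly independent. Every nonempty member of $L_t$ has at least three elements. No nonempty proper subset of one of these supports belongs to $L_t$.*

*Proof.* By Lemma 4.3, each of the supports contains a variable that lies in none of the other 62. Prescribing the type in one further packet gives at least 745 such variables. Any sum of distinct supports involving this one contains all of them. The three claims follow. $\square$

**Definition 4.5** (The graphs $G_s$). *Let $s\in\mathbb F_2^3$. The right-hand side of equation $((i,j),b)$ is $s_i$ if $b=1$, and $0$ otherwise. Let $D_t$ be the set of $x\in\mathbb F_2^{S_t}$ such that, for every equation in gadget $t$, the sum of $x$ over its support equals its right-hand side. The graph $G_s$ has parts*
$$U=\mathbb Z_r\times\mathbb F_2,\qquad X=\{(t,x):t\in\mathbb Z_r,\ x\in D_t\},$$
*and $(t,x)$ is adjacent to $(p,x_p)$ for each $p\in S_t$.*

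Shifting all variables and gadgets by one is an automorphism of $G_s$. By Lemma 4.4, each $D_t$ is a coset of $L_t^\perp\subseteq\mathbb F_2^{S_t}$. Its size is $N=2^{|S_0|-63}$, whatever $s$ and $t$ are.

The graph $G_s$ is also connected. By Lemma 4.4, any two coordinates take all four pairs of values on $D_t$. Hence the nodes of gadget $t$ and the nodes of $S_t\times\mathbb F_2$ lie in one component. The sets $S_t$ cover $\mathbb Z_r$, and any two of them meet by Lemma 4.3.

## 5 Counting Analysis

We now determine how the counts in $G_s$ depend on $s$.

**Theorem 5.1.** *Let $\kappa=2^{-3r}N^{20}$. There are numbers $n^U_j$, $n^X_j$ and $n^\circ$, independent of $s$, such that in $G_s$:*

- *$\mathrm{path}_j(v)=n^U_j$ for all $v\in U$ and all $j$;*
- *$\mathrm{path}_j(v)=n^X_j$ for all $v\in X$ and all $j\ne4r$.*

*Moreover, for all $v\in X$,*
$$\mathrm{path}_{4r}(v)=n^X_{4r}+2\kappa\sum_{i=1}^3(-1)^{s_i}\mu(\lambda_i)\sigma(\lambda_i),$$
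$$\mathrm{cyc}_{4r}(G_s)=n^\circ-\kappa rN\sum_{i=1}^3(-1)^{s_i}\mu(\lambda_i).$$

*Proof sketch.* We expand the adjacency conditions in characters of $\mathbb F_2$. The only terms that depend on $s$ come from closed Euler trails of a single packet. Requiring $h$ visits to a gadget to use distinct nodes contributes a factor $(-1)^{h-1}(h-1)!$. A cycle visits block $b$ exactly $d_b$ times. A path visits its starting block once more, which gives an extra factor $-d_b$. Summing over the starting points produces $\sigma$. Appendix A.2 contains the full proof. $\square$

*Proof of Theorem 3.2.* Take $G=G_{(1,0,0)}$ and $G'=G_{(0,1,1)}$. Connectivity and (1) follow from Section 4. By Lemma 4.2, the sum in the formula for $\mathrm{path}_{4r}$ is zero for both graphs, which gives (2). The same lemma gives (3), since
$$\mathrm{cyc}_{4r}(G)-\mathrm{cyc}_{4r}(G')=2\kappa rN\big(\mu(\lambda)-2\mu(\lambda')\big)\ne0.\qquad\square$$

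## 6 Conclusion and Future Work

We showed that marking neighbors supplies information that longer paths and further iterations cannot recover. For every sufficiently large $k$ divisible by four, one marked iteration with paths of length $k-1$ counts $k$-cycles, whereas unmarked PATH-WL fails at every length.

The result is an existence theorem. The threshold $r_0$ that our proof gives is enormous, and we have not optimized it. We leave open the smallest cycle length at which unbounded PATH-WL fails, as well as the lengths not divisible by four. It also remains open whether a Hamiltonian and a non-Hamiltonian graph can be equivalent at every path length. Such a pair would show that the hypothesis on homogeneous traceability in [5, Theorem 3.5] cannot be weakened to non-Hamiltonicity.

## A Appendix

### A.1 Additional preliminaries

**Sums over distinct elements.** Let $g_1,\dots,g_h$ be functions on a finite set $D$. Möbius inversion on set partitions gives
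$$\sum_{\substack{x_1,\dots,x_h\in D\\ \text{distinct}}}\ \prod_{k=1}^h g_k(x_k)=\sum_{\mathcal Q}\ \prod_{C\in\mathcal Q}\Big((-1)^{|C|-1}(|C|-1)!\sum_{x\in D}\prod_{k\in C}g_k(x)\Big),\tag{A1}$$
where $\mathcal Q$ runs over the partitions of $\{1,\dots,h\}$.

**Circuit partitions.** Let $F$ have positive even degrees $2d_v$. Pairing up the edges at every node partitions the edge set into circuits. Let $J(F;n)$ be the sum of $n^{\#\text{circuits}}$ over all such pairings. It has no constant term, and for connected $F$ its linear coefficient is $\mathrm{eu}(F)$. Moore and Russell [10, Theorem 4] proved that, for independent uniform unit vectors $\mathbf u_v\in\mathbb R^n$,
$$\mathbb E\prod_{vw\in E(F)}\langle\mathbf u_v,\mathbf u_w\rangle=\frac{J(F;n)}{\prod_v n(n+2)\cdots(n+2d_v-2)}.\tag{A2}$$

### A.2 Proofs

We begin with a consequence of (A2). It is related to the twist identity of Panzer and Yeats [12] for regular graphs, but here the degrees change.

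**Lemma A.1** (Flip). *Let $y,y'$ be nodes of $F$. Let $H$ be a set of other nodes, all of whose neighbors lie in $H\cup\{y,y'\}$. Obtain $F'$ by exchanging $y$ and $y'$ in every edge that meets $H$. If both graphs are connected, with positive even degrees $2d_v$ and $2d'_v$, then*
$$\frac{\mathrm{eu}(F)}{\prod_v(d_v-1)!}=\frac{\mathrm{eu}(F')}{\prod_v(d'_v-1)!}.$$

*Proof.* In (A2), first average the product over the edges meeting $H$ with respect to the vectors of $H$. The result is a function of $(\mathbf u_y,\mathbf u_{y'})$ that is invariant under orthogonal maps. It is symmetric, because any two distinct unit vectors are exchanged by a reflection.

The left side of (A2) is therefore the same for $F$ and $F'$. The right sides agree for every positive integer $n$, and hence as rational functions. Multiplying by $n^{|V(F)|-1}$ and letting $n\to0$ shows that $\mathrm{eu}(F)/\prod_v2^{d_v-1}(d_v-1)!$ is unchanged by the flip. The powers of two cancel, since both graphs have the same numbers of nodes and edges. $\square$

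***Proof of Lemma 4.2.*** All estimates are for sufficiently large $r$.

*Step 1: the degrees.* The equation
$$\alpha^2+1=2\beta^2$$
has the solution $(1,1)$, and $(\alpha,\beta)\mapsto(3\alpha+4\beta,\,2\alpha+3\beta)$ maps solutions to solutions. Each step increases $\alpha$ by a factor of at most 7. We can thus fix a solution with $10^{-4}r\le\alpha\le10^{-3}r$.

Let $u=\lceil10^{-7}r\rceil$. Start with $u$ variables of each type. For $i=1,2$, add two variables of one fixed type consisting of $y_i'$ and three blocks of $A_i$. All remaining variables will have types inside $M$. Hence $d_b\in\{5u,5u+1\}$ is now fixed for $b\in A_1\cup A_2$.

Let $q,f_1,\dots,f_4\ge0$ be integers to be chosen. Put $\gamma=\alpha-\beta-q$ and $\bar d=\lfloor2r/9\rfloor$, and prescribe
$$d_{y_1}=\alpha,\quad d_{y_1'}=\beta+1,\quad d_{y_2}=\gamma,\quad d_{y_2'}=2\gamma+1,$$
$$d_{z_{2k-1}}=\bar d+f_k,\quad d_{z_{2k}}=\bar d-f_k\qquad(1\le k\le4).$$
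Define $d_{z_0}$ by $\sum_bd_b=2r$. Then
$$\sum_bd_b^2=\sigma_0(q)+2\sum_kf_k^2,$$
where $\sigma_0(q)$ is the value when all $f_k$ are zero. This value is even, since $\sum_bd_b$ is even.

Choose $q=\lfloor\sigma_0(0)/(2\alpha^2)\rfloor+2$. As $\sigma_0(0)\le4r^2$, the number $q$ is bounded by an absolute constant, so $\sigma_0(q)=\sigma_0(0)+O(r)$. Also $2\alpha^2<2q\alpha^2-\sigma_0(0)\le4\alpha^2$. Hence $2q\alpha^2-\sigma_0(q)$ is an even integer in $[0,8\alpha^2]$. Lagrange's four-square theorem gives $f_k\le2\alpha$ with
$$\sum_bd_b^2=2q\alpha^2.$$

*Step 2: realizing the degrees.* Since $\beta/\alpha\to1/\sqrt2$, every $b\in M$ satisfies $2\cdot10^{-5}r\le d_b\le r/4$. The variables already placed use at most $230u+2\le2d_b$ of its edges.

There remain $r'=r-745u-4\ge r/2$ variables. The numbers of edges still missing at the blocks of $M$ lie in $[0,r']$ and sum to $4r'$. List each block as often as it is missing an edge, keeping equal blocks consecutive. Give the $j$-th remaining variable the entries $j$, $j+r'$, $j+2r'$ and $j+3r'$. These are four distinct blocks, so we obtain a frame $\lambda$ with the prescribed degrees.

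*Step 3: flipping.* For $i=1$ and then $i=2$, flip at $y_i,y_i'$ with $H=A_i\cup\{p:\lambda(p)\subseteq W_i\}$. Up to rearrangement, this only moves the two added variables from $y_i'$ to $y_i$. Each flip thus gives a frame that takes every type at least $u$ times. Call the final frame $\lambda'$. Its half-degrees at $y_1,y_1',y_2,y_2'$ are $\alpha+1,\beta,\gamma+1,2\gamma$, and the others are unchanged.

By Lemma A.1, $\mu$ changes by the square of the factor by which $\prod_b(d_b-1)!$ changes. Therefore
$$\frac{\mu(\lambda')}{\mu(\lambda)}=\Big(\frac{\alpha}{\beta}\cdot\frac{\gamma}{2\gamma}\Big)^2=\frac{\alpha^2}{4\beta^2},$$
$$\sigma(\lambda')=\sigma(\lambda)+2(\alpha-\beta-\gamma)=2q(\alpha^2+1)=4q\beta^2.$$
It follows that $2\mu(\lambda')\sigma(\lambda')=2q\alpha^2\mu(\lambda)=\mu(\lambda)\sigma(\lambda)$, whereas $2\mu(\lambda')/\mu(\lambda)=\alpha^2/(\alpha^2+1)\ne1$. $\square$

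The next lemma identifies the parity relations that fit into four edges per variable. Let $E_t(\pi)$ be the support of the equation of packet $\pi$ in gadget $t$, and let $E_t(\pi)=\emptyset$ if there is none.

**Lemma A.2.** *Fix a gadget $t_0$, and let $a_t\in L_t$ for each $t\ne t_0$. Suppose that every variable lies in at most four of these sets, and that every variable outside $S_{t_0}$ lies in an even number of them. Then either all these sets are empty, or there is a packet $\pi$ with $a_t=E_t(\pi)$ for all $t\ne t_0$.*

*Proof.* For $t\ne t_0$, let $I_t$ be the set of equations in gadget $t$ whose supports sum to $a_t$. For an arbitrary assignment $\theta=(\theta_\pi)$ of types to packets, define $Y_t(\theta)\in\{0,1\}$ as the parity of
$$\big|\{(\pi,b)\in I_t:b\in\theta_\pi\}\big|.$$
A variable $p$ lies in $a_t$ exactly when $Y_t=1$ at the assignment $\theta_\pi=\tau_\pi(p)$.

Choose the $\theta_\pi$ independently and uniformly, and put $\delta_b=\Pr[b\in\theta_\pi]$. Then $1/75<\delta_b<1/3$ and $\sum_b\delta_b=4$. Let $(\pi,b)\in I_t$, and let $Y'$ be the parity contributed by the other equations of $I_t$. They belong to other packets, so
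$$\mathbb EY_t=\delta_b+(1-2\delta_b)\,\mathbb EY'.$$
Applying the same identity to $Y'$ gives
$$\mathbb EY_t\ge\delta_b,\qquad\text{and}\qquad\mathbb EY_t\ge\delta_b+\delta_{b'}/3\ \text{ if $I_t$ contains another equation }(\pi',b').\tag{A3}$$

*Step 1: few gadgets are involved.* Suppose that 300 of the sets $I_t$ are nonempty. They involve at most $300\cdot63\le K$ packets. By Lemma 4.3, every assignment to these packets is realized by a variable, so the corresponding 300 values $Y_t$ always sum to at most 4. By (A3), the mean of this sum exceeds 4, a contradiction.

Thus gadget $t_0$ and the gadgets with $I_t\ne\emptyset$ together involve at most $K$ packets. Every assignment to those packets is realized by a variable. In particular, $\sum_{t\ne t_0}Y_t(\theta)\le4$ for every $\theta$.

*Step 2: each packet is used fully or not at all.* Let $B_\pi$ be the set of blocks $b$ for which $(\pi,b)$ is not in gadget $t_0$. It omits at most one block. Let $C_\pi\subseteq B_\pi$ be the set of blocks $b$ with $(\pi,b)\in\bigcup_tI_t$.

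If $\theta_\pi\subseteq B_\pi$ for all $\pi$, then a variable realizing $\theta$ on the packets of Step 1 lies outside $S_{t_0}$. Hence $\sum_\pi|\theta_\pi\cap C_\pi|$ is even. Varying one $\theta_\pi$ shows that $|\theta_\pi\cap C_\pi|$ has the same parity for all types $\theta_\pi\subseteq B_\pi$.

Let $W\in\{M,W_1,W_2\}$. Since $|W\cap B_\pi|\ge5$, any two blocks of $W\cap B_\pi$ can be completed to types by the same three further blocks of that set. So both lie in $C_\pi$ or neither does. Each $W_i\cap B_\pi$ meets $M\cap B_\pi$, and therefore $C_\pi\in\{\emptyset,B_\pi\}$.

*Step 3: at most one packet is used.* We have $\sum_{b\in B_\pi}\delta_b>11/3$ for every $\pi$. If two packets had $C_\pi=B_\pi$, summing (A3) over the gadgets would give
$$\sum_{t\ne t_0}\mathbb EY_t>\frac{11}{3}+\frac{11}{9}>4,$$
contradicting Step 1. $\square$

***Proof of Theorem 5.1.***

*Step 1: expansion.* Let $Q$ be the bipartite graph on variables and gadgets in which $p$ is adjacent to $t$ when $p\in S_t$. A path of length $j$ in $G_s$ projects to a walk $\omega=(\omega_0,\dots,\omega_j)$ in $Q$ that visits each variable at most twice. We consider only such walks. They have at most four steps at each variable, so $j\le4r$.

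To lift $\omega$ to a path, we choose a value $\xi\in\mathbb F_2$ at each variable position and a value $x\in D_t$ at each position of gadget $t$. Different visits to the same node of $Q$ must receive different values. The starting node $v$ fixes the value at position 0.

A step between $(p,\xi)$ and $(t,x)$ is an edge exactly when $x_p=\xi$. The indicator of this condition is $\frac12\big(1+(-1)^{\xi}(-1)^{x_p}\big)$. Multiplying out, the number of lifts is
$$2^{-j}\sum_R\ \prod_p\varphi_p\prod_t\psi_t,\tag{A4}$$
where $R$ runs over the sets of steps of $\omega$. Here $\varphi_p$ sums, over the allowed values at the visits to $p$, the product of the signs $(-1)^\xi$ of the steps in $R$ at $p$. The sum $\psi_t$ is defined in the same way, using the signs $(-1)^{x_p}$ of the steps in $R$ at $t$. Unvisited nodes contribute 1.

Let $m_p$ be the number of steps in $R$ at $p$. Let $a_t\subseteq S_t$ consist of the variables joined to $t$ by an odd number of steps in $R$. Then
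$$|\{t:p\in a_t\}|\le m_p\le4,\qquad |\{t:p\in a_t\}|\equiv m_p\pmod2.\tag{A5}$$

*Step 2: translating the values.* Adding 1 to all values at $p$ multiplies each summand of $\varphi_p$ by $(-1)^{m_p}$. If $p\ne\omega_0$, it follows that $\varphi_p=0$ unless $m_p$ is even. If $p=\omega_0$ and $m_p$ is even, then $\varphi_p$ does not depend on the starting value.

Write $\chi_a(x)=(-1)^{\sum_{p\in a}x_p}$. For $x^*\in D_t$, substituting $D_t=x^*+L_t^\perp$ gives
$$\psi_t=\chi_{a_t}(x^*)\,\psi_t^0,\tag{A6}$$
where $\psi^0_t$ is the corresponding sum over $L_t^\perp$ and does not depend on $s$. If $t=\omega_0$, we take $x^*$ to be the starting value, so that $\psi_t^0$ does not depend on that value either. If $t\ne\omega_0$, then $x^*$ is arbitrary. In that case $\psi_t=0$ unless $\chi_{a_t}$ is constant on $D_t$, that is, unless $a_t\in L_t$.

Call $(\omega,R)$ *live* if $m_p$ is even for all variables $p\ne\omega_0$ and $a_t\in L_t$ for all gadgets $t\ne\omega_0$. Only live pairs contribute to (A4). Being live depends neither on $s$ nor on the starting value.

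*Step 3: classifying the live pairs.* Let $t_0=\omega_0$ if $\omega_0$ is a gadget. Otherwise choose $t_0$ with $\omega_0\in S_{t_0}$. By (A5) and Lemma A.2, we have $a_t=a_t^*$ for all $t\ne t_0$, where $(a^*_t)_{t\in\mathbb Z_r}$ is either the family of empty sets or the family $(E_t(\pi))_t$ for a packet $\pi$.

Each variable lies in zero or four of the sets $a_t^*$, so
$$a_{t_0}\,\triangle\,a^*_{t_0}=\{p:m_p\text{ is odd}\}.$$
If $\omega_0$ is a gadget, this set is empty. Otherwise it belongs to $L_{t_0}$ and has at most one element, so it is empty by Lemma 4.4. Thus all $m_p$ are even, and $a_t=a_t^*\in L_t$ for every $t$.

By Step 2, no live term depends on the starting value. Together with the shift automorphism, this proves that $\mathrm{path}_j$ is constant on $U$ and on $X$. By (A6), the terms in which all $a_t$ are empty are also independent of $s$. Their totals define $n_j^U$ and $n_j^X$.

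In every remaining term, $a_t=E_t(\pi)$ for all $t$, and $\pi$ is unique by Lemma 4.4. Let $\lambda_i$ be the frame of $\pi$. Now (A5) forces $m_p=4$ for all $p$. Hence $j=4r$, the set $R$ contains every step, and both ends of $\omega$ are gadgets. The four steps at $p$ lead to the four gadgets with $p\in E_t(\pi)$.

So $\omega$ is an Euler trail of the copy of $F_{\lambda_i}$ that $\pi$ defines in $Q$. It is closed, because all degrees are even. Conversely, every closed Euler trail of this copy that starts at a block gives exactly one such term. This proves the first two assertions.

*Step 4: evaluating the Euler terms.* We sum over all $rN$ starting nodes in $X$, so the value at position 0 is now free. Fix a closed Euler trail of $\pi$ that starts at block $b_0$. Both visits to a variable $p$ have two steps in $R$, so $\varphi_p=2$.

Let $t$ be the gadget containing $(\pi,b)$, and let $\rho$ be the right-hand side of this equation. The walk visits $t$ exactly $h$ times, where $h=d_b$ for $b\ne b_0$ and $h=d_b+1$ for $b=b_0$. The variables next to these visits partition $E(\pi,b)$ into $h$ nonempty sets.

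Apply (A1) to the characters of these sets. The sum of $\chi_a$ over $D_t$ vanishes unless $a\in L_t$. By Lemma 4.4, only the partition with a single class survives. Hence
$$\psi_t=(-1)^{h-1}(h-1)!\,N(-1)^\rho.$$
The right-hand sides in $\pi$ sum to $s_i$, and $\sum_b(d_b-1)=2r-21$ is odd. The term of (A4) is therefore
$$2^{-3r}N^{21}(-1)^{s_i}\,d_{b_0}\prod_b(d_b-1)!.$$
There are $2d_{b_0}\mathrm{eu}(F_{\lambda_i})$ such trails for each $b_0$, and $r$ packets for each $i$. Summing and dividing by $rN$ gives the formula for $\mathrm{path}_{4r}(v)$.

*Step 5: cycles.* We count $4r$-cycles together with a direction and a starting node in $X$. Each cycle is counted $4r$ times. We apply (A4) to closed walks with $4r$ cyclically arranged positions and no fixed value.

The vanishing conditions of Step 2 now hold at every node of $Q$, so the classification in Step 3 still applies. The terms in which all $a_t$ are empty are independent of $s$, and we write their total as $4r\,n^\circ$. In an Euler term we now have $h=d_b$ for every block, so the term equals
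$$-2^{-3r}N^{21}(-1)^{s_i}\prod_b(d_b-1)!.$$
Each packet has $\sum_b2d_b\,\mathrm{eu}(F_{\lambda_i})=4r\,\mathrm{eu}(F_{\lambda_i})$ closed Euler trails that start at a block. Summing over the packets and dividing by $4r$ gives the formula for $\mathrm{cyc}_{4r}(G_s)$. $\square$
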